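\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Uncertainty Principle for Communication Compression\\ and the Variance of Kashin Compression: Proofs by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Machines that train a model together often compress the vectors they exchange, and they pay for the saved bits with added variance. Safaryan, Shulgin and Richt\'arik quantified this price by an {\em uncertainty principle}: a $b$-bit compressor on $\R^d$ with normalized variance $\alpha$ satisfies $\alpha\cdot4^{b/d}\ge1$. Their two proofs rest on volume and on rate distortion theory. We show that neither tool is needed. As stated, the principle follows from a single limit. Its stronger form for bounded inputs follows from the {\em pigeonhole principle}, once the compressor is applied repeatedly to its own residual. We then give a short proof of their companion result, the dimension independent variance bound for {\em Kashin compression}. The proof is a union bound over the vertices of one polytope, with {\em no concentration of measure, no nets and no restricted isometry property}. It also improves both the variance and the success probability.
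\end{abstract}

\tableofcontents

\section{Introduction}

In distributed and federated learning, sending a gradient can take longer than computing it. A common remedy is to replace each vector $x\in\R^d$ by an approximation $\cC(x)$, possibly random, that has a short description. The approximation error slows down training, so one wants to know how small it can be for a given message length.

\subsection{Bits versus variance}

Safaryan, Shulgin and Richt\'arik \cite{SSR} approached this question from both sides. Their main theorem, the uncertainty principle (UP), says that $b$ bits and normalized variance $\alpha$ are compatible only if
\begin{equation}\label{up}
\alpha\cdot 4^{b/d}\ge1.
\end{equation}
On the constructive side they studied Kashin compression (KC), which expands $x$ in a random frame of $\lambda d$ vectors, $\lambda>1$, and quantizes the coefficients. They bounded its variance by
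\begin{equation}\label{old-variance}
\omega_\lambda=\left(\frac{10\sqrt\lambda}{\sqrt\lambda-1}\right)^4 .
\end{equation}

\subsection{Earlier proofs}

Two proofs of \eqref{up} appear in \cite{SSR}. The first exchanges a minimum with a maximum to obtain a covering of a ball, and then compares volumes; a similar covering argument is used in \cite{YXS}. The second quotes the rate distortion function of the Gaussian source \cite{CT}. Refined bounds for unit vectors are given in \cite{ASCR}. It has also been observed that a relative error guarantee on all of $\R^d$ requires infinitely many codewords; see \cite[Section 2.1]{ASCR} and \cite[Corollary 9]{MSL}.

The bound \eqref{old-variance} is a quantitative form of Kashin's theorem \cite{Kashin}. Its proof in \cite{SSR} follows Lyubarskii and Vershynin \cite{LV}. It passes through L\'evy's isoperimetric inequality, concentration on the sphere, a net of sparse vectors, the restricted isometry property (RIP) and a truncation algorithm. The standard short proof of Kashin's theorem is Szarek's volume ratio argument \cite{Szarek}, but its constant is exponential in $\lambda/(\lambda-1)$, so it does not give \eqref{old-variance} as $\lambda\to1$. The optimal dependence on $\lambda$, which is better than ours, is due to Garnaev and Gluskin \cite{GG}. It can be obtained from nets of the $\ell_1$ ball \cite{Makovoz} or from Gaussian comparison inequalities \cite{Gordon}.

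\begin{table}[t]
\caption{What each proof relies on.}\label{table}
\begin{center}\small
\begin{tabular}{lll}
\toprule
Statement & Proof in \cite{SSR} & Proof here\\
\midrule
UP on $\R^d$ & volume, or rate distortion theory & one limit\\
UP on a ball & min--max exchange, volume & pigeonhole principle\\
Variance of KC & isoperimetry, nets, RIP, truncation & vertex count, volume, separation\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Contributions}

Table~\ref{table} compares the arguments. Ours use only textbook facts, and no lemma of \cite{SSR}.

{\bf Uncertainty Principle.} We prove the main theorem of \cite{SSR} in two lines, allowing randomness shared between sender and receiver (Theorem~\ref{thm:up}). This proof is the observation of \cite{ASCR,MSL} combined with Fatou's lemma, and it depends on the inputs being unbounded. We therefore also prove the stronger statement for bounded inputs, which the appendix of \cite{SSR} establishes (Theorem~\ref{thm:ball}). That proof only counts the points of a grid. Its advantage is that it needs no measure and no entropy; in length it is comparable to the volume proof with the min--max step removed. The idea of compressing residuals comes from multistage quantization \cite{JG}. The count is the one that bounds the dimension of a self-similar set by its similarity dimension \cite{Hutchinson}.

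{\bf Kashin Compression.} Here the saving is in both length and tools. We prove \eqref{old-variance} from scratch in about a page, with the smaller variance $100(\lambda/(\lambda-1))^3$ (Theorem~\ref{thm:kc}). The worst direction in a subspace is one of finitely many vertices, and in a random subspace each candidate has an exactly Gaussian direction. The vertex property is familiar from $\ell_1$ fitting \cite{SW}, union bounds over faces are common in the study of random polytopes \cite{Donoho}, and the comparison of the $\ell_1$ and $\ell_2$ balls is the one in \cite{Szarek}. We are not aware of an earlier proof of Kashin's theorem that combines them in this way.

\section{Uncertainty principle by counting}\label{sec:up}

We first fix the model, and then treat biased and unbiased operators in turn. A randomized operator is a map $\cC(x)=\cC(x,\xi)$, where the law of the seed $\xi$ does not depend on $x$. It {\em uses $b$ bits} if, for each $\xi$, the map $\cC(\cdot,\xi)$ takes at most $2^b$ values. Thus the receiver may know the seed. The operator has a {\em fixed codebook} if a single set $V$ with $|V|\le2^b$ contains the values for all seeds. This is the model of the covering proof in \cite{SSR}.

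\subsection{UP for biased operators}

\begin{definition}[Biased operators]
For $\alpha\in[0,1]$, we write $\cC\in\B(\alpha)$ if $\E\|\cC(x)-x\|_2^2\le\alpha\|x\|_2^2$ for all $x\in\R^d$.
\end{definition}

\begin{theorem}[Theorem 1 of \cite{SSR}]\label{thm:up}
If $\cC\in\B(\alpha)$ uses $b$ bits, then $\alpha\cdot4^{b/d}\ge1$.
\end{theorem}

The proof shows that these hypotheses force $\alpha=1$, since finitely many codewords cannot follow an input that tends to infinity. The real trade-off between $\alpha$ and $b$ appears when the inputs are bounded.

\begin{theorem}[Appendix A.1 of \cite{SSR}]\label{thm:ball}
Let $R>0$, and let $\cC$ use $b$ bits with a fixed codebook. If
\begin{equation}\label{relaxed}
\E\|\cC(x)-x\|_2^2\le\alpha R^2\qquad\text{whenever }\|x\|_2\le R,
\end{equation}
then $\alpha\cdot4^{b/d}\ge1$.
\end{theorem}

To see why, compress $x$, then compress the rescaled error, and continue. After $k$ rounds, $bk$ bits locate $x$ to within $\alpha^{k/2}R$. This precision tells apart on the order of $\alpha^{-kd/2}$ grid points, and each of them needs its own message. Appendix~\ref{app:up} contains both proofs.

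\begin{remark}
Theorem~\ref{thm:ball} is false without a fixed codebook. Round $x\in[-1,1]$ to the nearest point of $\xi+\frac23\mathbb{Z}$, with ties going up and $\xi$ uniform on $[0,\frac23)$. Each seed gives four values, so $b=2$. The error is uniform on $[-\frac13,\frac13]$, so its second moment is $\frac1{27}<4^{-2}$.
\end{remark}

\subsection{UP for unbiased operators}

\begin{definition}[Unbiased operators]
For $\omega\ge0$, we write $\cC\in\U(\omega)$ if $\E\,\cC(x)=x$ and $\E\|\cC(x)-x\|_2^2\le\omega\|x\|_2^2$ for all $x\in\R^d$.
\end{definition}

We rescale such an operator as in \cite{SSR}. Splitting the error into variance and squared bias gives
\[
\E\left\|\frac{\cC(x)}{\omega+1}-x\right\|_2^2
=\frac{\E\|\cC(x)-x\|_2^2+\omega^2\|x\|_2^2}{(\omega+1)^2}
\le\frac{\omega}{\omega+1}\|x\|_2^2 .
\]
Rescaling does not change $b$, so Theorem~\ref{thm:up} yields $\frac{\omega}{\omega+1}\cdot4^{b/d}\ge1$, which is Theorem 2 of \cite{SSR}. For a fixed codebook, Theorem~\ref{thm:ball} gives the same inequality when the conditions defining $\U(\omega)$ hold only for $\|x\|_2\le R$.

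\section{Compression with Kashin's representation}\label{sec:kashin}

We turn to the upper bound. Fix integers $D>d\ge1$ and put
\[
\lambda=\frac Dd,\qquad n=D-d+1,\qquad \mu=\frac{\lambda}{\lambda-1}>\frac Dn .
\]
Signs of vectors are taken coordinatewise, with $\sign(0)=1$.

\subsection{Frames and representations}

A {\em frame matrix} is a $d\times D$ matrix $U$ with $UU^\top=I_d$. It satisfies $\|U^\top y\|_2=\|y\|_2$ and $\|Ua\|_2\le\|a\|_2$ for all $y$ and $a$.

\begin{definition}[Kashin's representation \cite{LV}]
A vector $a\in\R^D$ represents $x\in\R^d$ with level $K$ if $Ua=x$ and $\|a\|_\infty\le K\|x\|_2/\sqrt D$.
\end{definition}

In place of RIP we use the classical dual condition
\begin{equation}\label{spread}
\|z\|_1\ge\frac{\sqrt D}{K}\,\|z\|_2\qquad\text{for all $z$ in the row space of $U$.}
\end{equation}

\begin{lemma}\label{lem:dual}
If a frame matrix satisfies \eqref{spread}, then every $x\in\R^d$ has a representation with level $K$.
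\end{lemma}

Such a representation can be found by the linear program $\min\{\|a\|_\infty: Ua=x\}$.

\subsection{Quantizing the coefficients}\label{sec:quant}

As in \cite{SSR}, let $\cQ$ be any unbiased operator on $\R^D$ such that
\begin{equation}\label{quantizer}
0\le\cQ(a)_i\,\sign(a_i)\le\|a\|_\infty\qquad\text{for all $a$ and $i$.}
\end{equation}
Kashin compression is the operator $\cC_\kappa(x)=U\cQ(a)$, where $a$ represents $x$ with level $K$. We recall their error estimate. By linearity, $\E\,\cC_\kappa(x)=Ua=x$. By \eqref{quantizer}, the numbers $a_i$ and $\cQ(a)_i$ lie in a common interval of length $\|a\|_\infty$. Hence every outcome satisfies
\begin{equation}\label{error}
\|\cC_\kappa(x)-x\|_2^2\le\|\cQ(a)-a\|_2^2\le D\|a\|_\infty^2\le K^2\|x\|_2^2 .
\end{equation}
It remains to establish \eqref{spread} with a constant $K$ that depends only on $\lambda$.

\section{Vertices and random orthogonal matrices}\label{sec:random}

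Condition \eqref{spread} involves infinitely many vectors, which is why nets are usually brought in. However, every subspace comes with a finite test set of its own.

\subsection{Reduction to finitely many directions}

\begin{lemma}\label{lem:vertex}
Let $E\subset\R^D$ be a subspace of dimension $d$. The minimum of $\|z\|_1/\|z\|_2$ over $E\setminus\{0\}$ is attained at a vector with at least $d-1$ zero coordinates.
\end{lemma}

Geometrically, the point of the polytope $\{z\in E:\|z\|_1\le1\}$ farthest from the origin is a vertex. In a generic subspace, prescribing $d-1$ zeros leaves a single line. Only $\binom{D}{d-1}=\binom Dn$ lines need to be tested.

\subsection{Random frame matrices}

A {\em random frame matrix} consists of the first $d$ rows of a Haar distributed orthogonal $D\times D$ matrix, as in \cite{SSR}. By rotation invariance, its row space has the same law as the column space of a $D\times d$ matrix with independent standard Gaussian entries.

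\begin{theorem}\label{thm:spread}
For every $K>0$, a random frame matrix violates \eqref{spread} with probability at most
\[
\left(\frac{e^2}{K}\Big(\frac Dn\Big)^{3/2}\right)^{n}.
\]
\end{theorem}

Together with Section~\ref{sec:kashin}, this gives the variance of KC.

\begin{theorem}\label{thm:kc}
With probability at least $1-(3/4)^n$ over a random frame matrix, every $x\in\R^d$ has a representation with level $10\mu^{3/2}$. On this event, for every unbiased $\cQ$ satisfying \eqref{quantizer}, the resulting operator $\cC_\kappa$ belongs to $\U(\omega)$ with
\[
\omega=100\left(\frac{\lambda}{\lambda-1}\right)^3\le\omega_\lambda .
\]
\end{theorem}

This contains Theorem 8 of \cite{SSR}. For $\lambda=2$, the variance bound drops from about $1.36\cdot10^6$ to $800$. The failure probability is smaller as well. In \cite{SSR} it is bounded by
\[
5\exp\left[-d(\sqrt\lambda-1)^2\left(\frac1{26}+\frac1{208}\log\Big(1-\frac1{\sqrt\lambda}\Big)\right)\right].
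\]
Since $n>d(\lambda-1)>d(\sqrt\lambda-1)^2$, this expression always exceeds $e^{-n/26}>(3/4)^n$. It also exceeds $1$ when $\lambda$ is close to $1$, whereas Theorem~\ref{thm:kc} provides a frame for every $D>d$. Our argument bypasses the intermediate RIP estimate of \cite{SSR} and does not reprove it.

\clearpage
\appendix
\part*{Appendix}

\section{Proofs for Section \ref{sec:up}}\label{app:up}

\subsection{Proof of Theorem \ref{thm:up}: UP on the whole space}

Fix a unit vector $u$. For each seed, $\cC$ takes finitely many values, so $\cC(ju)/j\to0$ as $j\to\infty$. By Fatou's lemma,
\[
1=\E\lim_{j\to\infty}\frac{\|\cC(ju)-ju\|_2^2}{j^2}\le\alpha\le\alpha\cdot4^{b/d}. \tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:ball}: UP for bounded inputs}

Rescale so that $R=1$. Let $B$ be the closed unit ball, $V$ the codebook and $r=\sqrt\alpha$. For each $x\in B$, some outcome in \eqref{relaxed} is at most the mean, so $B\subset V+rB$. In particular $r>0$. Substituting this inclusion into itself gives, for every $k\ge1$,
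\[
B\subset\left(V+rV+\dots+r^{k-1}V\right)+r^kB .
\]
The right-hand side is a union of at most $2^{bk}$ balls of diameter $2r^k$, and each contains at most one point of the grid $3r^k\mathbb{Z}^d$. The cube $[0,1/\sqrt d\,]^d\subset B$ contains at least $(3\sqrt d\,r^k)^{-d}$ grid points. By the pigeonhole principle,
\[
(2^br^d)^k\ge(3\sqrt d)^{-d}\qquad\text{for all }k\ge1 .
\]
The powers of $2^br^d$ thus stay away from zero. Hence $2^br^d\ge1$, that is, $\alpha\cdot4^{b/d}\ge1$. \qed

\section{Proof for Section \ref{sec:kashin}}

\subsection{Proof of Lemma \ref{lem:dual}: Existence of representations}

Let $M=K\|x\|_2/\sqrt D$, and suppose that $x$ lies outside the compact convex set $\{Ua:\|a\|_\infty\le M\}$. A separating hyperplane gives $y\in\R^d$ with
\[
\langle x,y\rangle>\max_{\|a\|_\infty\le M}\langle Ua,y\rangle=M\|U^\top y\|_1\ge\|x\|_2\|y\|_2 ,
\]
where the last step is \eqref{spread} for $z=U^\top y$. This contradicts the Cauchy--Schwarz inequality. \qed

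\section{Proofs for Section \ref{sec:random}}

\subsection{Proof of Lemma \ref{lem:vertex}: The worst direction is a vertex}

Let $z$ maximize $\|z\|_2$ on the compact set $\{z\in E:\|z\|_1=1\}$, and suppose that it has at most $d-2$ zero coordinates. The conditions
\[
h_i=0\ \text{ whenever }z_i=0,\qquad\langle\sign(z),h\rangle=0
\]
are at most $d-1$ linear equations, so they have a nonzero solution $h\in E$. Scale $h$ so that $|h_i|\le|z_i|$ for all $i$. Then $\|z\pm h\|_1=\langle\sign(z),z\pm h\rangle=1$. However,
\[
\|z+h\|_2^2+\|z-h\|_2^2=2\|z\|_2^2+2\|h\|_2^2>2\|z\|_2^2 ,
\]
which contradicts the choice of $z$. \qed

\subsection{Proof of Theorem \ref{thm:spread}: Union bound over the vertices}

Put $t=\sqrt D/K$. Realize the row space as $E=\{Gy:y\in\R^d\}$, where $G$ is a $D\times d$ standard Gaussian matrix.

Fix a set $J$ of $d-1$ indices. Almost surely the rows of $G$ indexed by $J$ are linearly independent. They then determine a unique unit vector $y_J\in\R^d$ that is orthogonal to them and has a positive first nonzero entry. The vectors of $E$ that vanish on $J$ are exactly the multiples of $Gy_J$. The other $n$ rows of $G$ are independent of $y_J$, so the other $n$ coordinates of $Gy_J$ form a standard Gaussian vector $g\in\R^n$. By Lemma~\ref{lem:vertex} and a union bound over $J$,
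\begin{equation}\label{union}
\Prob\left(\text{\eqref{spread} fails}\right)\le\binom Dn\Prob\left(\|g\|_1<t\|g\|_2\right).
\end{equation}

The last event depends only on the direction of $g$. We may therefore replace $g$ by a uniform point $Y$ of the Euclidean unit ball of $\R^n$. This ball contains a cube of side $2/\sqrt n$, while the $\ell_1$ ball of radius $t$ has volume $(2t)^n/n!$. Using $\|Y\|_2\le1$ and $n!\ge(n/e)^n$, we get
\[
\Prob\left(\|g\|_1<t\|g\|_2\right)\le\Prob\left(\|Y\|_1<t\right)
\le\frac{(2t)^n/n!}{(2/\sqrt n)^n}\le\left(\frac{et}{\sqrt n}\right)^n .
\]
Since $\binom Dn\le D^n/n!\le(eD/n)^n$, the right-hand side of \eqref{union} is at most
\[
\left(\frac{eD}{n}\cdot\frac{e\sqrt D}{K\sqrt n}\right)^n=\left(\frac{e^2}{K}\Big(\frac Dn\Big)^{3/2}\right)^{n}. \tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:kc}: Variance of Kashin compression}

Take $K=10\mu^{3/2}$. Since $D/n<\mu$, Theorem~\ref{thm:spread} shows that \eqref{spread} fails with probability at most $(e^2/10)^n<(3/4)^n$. When \eqref{spread} holds, Lemma~\ref{lem:dual} provides the representations, and unbiasedness together with \eqref{error} gives $\cC_\kappa\in\U(100\mu^3)$. Finally, $1<\mu\le\sqrt\lambda/(\sqrt\lambda-1)$, so $100\mu^3\le(10\mu)^4\le\omega_\lambda$. \qed

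\end{document}
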